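\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bo}{\mathring{\bm{\beta}}}
\newcommand{\bh}{\hat{\bm{\beta}}_{n}}
\newcommand{\bs}{\hat{\bm{\beta}}^{*}_{n}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}

\title{An Elementary Derivation of the Limit Law of the Constrained Nearly-Isotonic Graph Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of Pastukhov's limit theorem for the constrained nearly-isotonic fused lasso on a graph. With probability tending to one, the rescaled error of the estimator is exactly equal to one fixed Lipschitz function of the rescaled error of the base estimator and the rescaled penalization parameters. The theorem is then an instance of the continuous mapping theorem, and no argmin theorem or convergence of random functions is needed. We also correct a mismatch of normalisations in the original statement, and show that the corrected condition on the parameters cannot be weakened.
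\end{abstract}

\section{Introduction}
A signal indexed by the nodes of a graph is often estimated in two stages. One first computes an estimate that ignores the graph, and then adjusts it to be smoother, or closer to monotone, along the edges. It is natural to ask how the second stage changes the limit law of the error.

Let $G=(\mathcal{I},E)$ be a directed graph on $\mathcal{I}=\{1,\dots,s\}$. A vector $\bb\in\R^{s}$ is isotonic if $\beta_{i}\le\beta_{j}$ for all $(i,j)\in E$. Usually $G$ represents a partial order, but we do not need it to be acyclic. Let $\bo\in\R^{s}$ be the true signal, and let $\bh$ be a base estimator which satisfies
\begin{equation}\label{base}
\bm{\psi}_{n}:=n^{q}(\bh-\bo)\dto\bm{\psi}
\end{equation}
for some $q>0$ and some random vector $\bm{\psi}$ in $\R^{s}$. Nothing is assumed about the law of $\bm{\psi}$.

Next, for $\bl=(\lambda^{F},\lambda^{NI})\in[0,\infty)^{2}$ and with $x_{+}=\max\{x,0\}$, define the penalty
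\begin{equation}\label{pen}
P_{\bl}(\bb)=\sum_{(i,j)\in E}\rho_{\bl}(\beta_{i}-\beta_{j}),\qquad
\rho_{\bl}(x)=\lambda^{F}|x|+\lambda^{NI}x_{+}=\max\{(\lambda^{F}+\lambda^{NI})x,\,-\lambda^{F}x\}.
\end{equation}
The term with $\lambda^{F}$ is the total variation, or fusion, penalty of \citet{rudin} and \citet{tib05}. The term with $\lambda^{NI}$ is the nearly-isotonic penalty of \citet{tib11}. Their combination on graphs was studied in \citet{pas24b}.

The limit law considered here is Theorem 3 of \citet{pas25}. That paper first removes the constraints, using the stationarity equations on the fused regions and a theorem of \citet{pas24a}. It then follows \citet{knight}: the rescaled objective functions converge in distribution, and the argmin theorem of \citet{geyer} for convex random functions carries the convergence over to the minimisers. The same route is taken for general convex penalties in linear regression by \citet[Theorem 2.1]{hejny}. Limit laws for proximal operators applied to an initial estimator are obtained, in a general convex-analytic framework, by \citet{quaini}.

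Our proof has no passage to the limit in the objective function. We observe that the limiting objective, evaluated at the finite-sample error and parameters, lies below the rescaled objective and coincides with it on a growing cube. Hence the two have the same minimiser as soon as the minimiser of the former falls in the cube.

The strategy of proving an exact identity on an event of high probability and then applying a continuous map is borrowed from work on discrete isotonic regression, cf.\ \citet{jankowski} and \citet{anevski}. The individual ingredients are also classical. Truncation is the usual way to prove the maximum principle in total variation denoising. Lemma~\ref{lip} is the standard stability estimate under quadratic growth, cf.\ \citet[Section 4.4]{bonnans}. Inequality (\ref{tangent}) is the familiar local exactness of the first-order expansion of a polyhedral convex function; \citet{hejny} use this local structure, after their limit theorem is established, to study patterns. All three are proved below.

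\section{Statement of the problem}
Let $a_{n}>0$ and $\bl_{n}=(\lambda^{F}_{n},\lambda^{NI}_{n})\in[0,\infty)^{2}$ be deterministic, and put
\[
F_{n}(\bb)=a_{n}\|\bh-\bb\|_{2}^{2}+P_{\bl_{n}}(\bb).
\]
The estimator $\bs$ is the minimiser of $F_{n}$ subject to
\begin{equation}\label{constr}
\sum_{i=1}^{s}\beta_{i}=\sum_{i=1}^{s}\hat{\beta}_{n,i},\qquad
\min(\bh)\le\beta_{i}\le\max(\bh)\quad\text{for all } i\in\mathcal{I}.
\end{equation}
We seek the limit law of $n^{q}(\bs-\bo)$ under the condition
\begin{equation}\label{tuning}
\bm{\mu}_{n}:=n^{q}\bl_{n}/a_{n}\to\bl_{0}=(\lambda^{F}_{0},\lambda^{NI}_{0})\in[0,\infty)^{2}.
\end{equation}

The weight $a_{n}$ is included because two normalisations occur in \citet{pas25}. The estimator is defined there with $a_{n}=1/2$, and then (\ref{tuning}) reads $2n^{q}\bl_{n}\to\bl_{0}$. The objective analysed in the proof there corresponds to $a_{n}=n^{2q}$, and then (\ref{tuning}) is the printed hypothesis $\bl_{n}/n^{q}\to\bl_{0}$. We prove both versions. The literal combination of $a_{n}=1/2$ with $\bl_{n}/n^{q}\to\bl_{0}$ gives a false statement, as we show at the end of Section~\ref{main}.

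To describe the limit, split $E$ into the sets $E_{>}$, $E_{<}$ and $E_{=}$ of edges $(i,j)$ on which $\mathring{\beta}_{i}-\mathring{\beta}_{j}$ is positive, negative and zero, respectively. For $\bz,\bw\in\R^{s}$ let
\begin{align*}
Q_{\bl}(\bw)&=(\lambda^{F}+\lambda^{NI})\sum_{(i,j)\in E_{>}}(w_{i}-w_{j})
-\lambda^{F}\sum_{(i,j)\in E_{<}}(w_{i}-w_{j})
+\sum_{(i,j)\in E_{=}}\rho_{\bl}(w_{i}-w_{j}),\\
V_{\bz,\bl}(\bw)&=-2\bz^{T}\bw+\bw^{T}\bw+Q_{\bl}(\bw).
\end{align*}
Then $V_{\bm{\psi},\bl_{0}}$ is the function $V$ of \citet{pas25}, with its terms grouped by the type of edge. Both $F_{n}$ and $V_{\bz,\bl}$ are continuous, strictly convex and coercive, so each has exactly one minimiser over $\R^{s}$. We write
\[
T(\bz,\bl)=\argmin_{\bw\in\R^{s}}V_{\bz,\bl}(\bw).
\]

\section{Asymptotic distribution of the estimator}\label{main}
The constraints can be dropped. This is Theorem 1 of \citet{pas25}, for which we give a direct argument.

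\begin{theorem}\label{free}
The minimiser of $F_{n}$ over $\R^{s}$ satisfies (\ref{constr}), and therefore equals $\bs$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{free}.}
Let $\bm{b}$ be this minimiser. Adding a constant to all coordinates does not change the penalty, so $t\mapsto\|\bh-\bm{b}-t\bm{1}\|_{2}^{2}$ has zero derivative at $t=0$. This is the equality in (\ref{constr}).

Next, truncate all coordinates of $\bm{b}$ to $[\min(\bh),\max(\bh)]$. No $|\hat{\beta}_{n,i}-b_{i}|$ increases, and each $b_{i}-b_{j}$ is replaced by a number between $0$ and $b_{i}-b_{j}$. Thus $F_{n}$ does not increase, and by uniqueness the truncated vector is $\bm{b}$ itself. \eop

The only property of $T$ that we need is continuity.

\begin{lemma}\label{lip}
For all $\bz,\bz'\in\R^{s}$ and $\bl,\bl'\in[0,\infty)^{2}$,
\[
\|T(\bz,\bl)-T(\bz',\bl')\|_{2}\le L:=2\|\bz-\bz'\|_{2}+2|E|\,\|\bl-\bl'\|_{1}.
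\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lip}.}
Let $\bu$ and $\bu'$ minimise $f=V_{\bz,\bl}$ and $g=V_{\bz',\bl'}$, respectively. Since $f(\bw)-\|\bw\|_{2}^{2}$ is convex,
\[
2f(\bu)\le 2f\big(\tfrac{\bu+\bu'}{2}\big)\le f(\bu)+f(\bu')-\tfrac12\|\bu-\bu'\|_{2}^{2}.
\]
Adding the corresponding inequality for $2g(\bu')$ gives $\|\bu-\bu'\|_{2}^{2}\le(f-g)(\bu')-(f-g)(\bu)$. Each edge contributes to $f-g$ a $\|\bl-\bl'\|_{1}$-Lipschitz function of $w_{i}-w_{j}$. Hence $f-g$ is $L$-Lipschitz, and $\|\bu-\bu'\|_{2}^{2}\le L\|\bu-\bu'\|_{2}$. \eop

From probability we use only the continuous mapping theorem and Slutsky's lemma for random vectors \citep[Theorems 2.3 and 2.7]{vaart}, in the following form. Suppose that $X_{n}\dto X$. Then $\phi(X_{n},c_{n})\dto\phi(X,c)$ for continuous $\phi$ and constants $c_{n}\to c$; in particular, $n^{-q}X_{n}\to0$ in probability. Also, $Y_{n}\dto X$ whenever $\mathbb{P}(Y_{n}=X_{n})\to1$.

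\begin{theorem}\label{limit}
Under (\ref{base}) and (\ref{tuning}), we have $n^{q}(\bs-\bo)=T(\bm{\psi}_{n},\bm{\mu}_{n})$ with probability tending to one, and
\[
n^{q}(\bs-\bo)\dto T(\bm{\psi},\bl_{0})=\argmin_{\bw\in\R^{s}}V_{\bm{\psi},\bl_{0}}(\bw).
\]
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{limit}.}
Fix $\delta>0$ such that $|\mathring{\beta}_{i}-\mathring{\beta}_{j}|\ge2\delta$ on $E_{>}\cup E_{<}$. First, by (\ref{pen}),
\[
\rho_{\bl}(d+x)-\rho_{\bl}(d)\ge
\begin{cases}
(\lambda^{F}+\lambda^{NI})x, & d>0,\\
-\lambda^{F}x, & d<0,\\
\rho_{\bl}(x), & d=0,
\end{cases}
\]
with equality if $d=0$ or $|x|\le|d|$. Summing over the edges, we obtain for all $\bm{h}\in\R^{s}$
\begin{equation}\label{tangent}
P_{\bl}(\bo+\bm{h})-P_{\bl}(\bo)\ge Q_{\bl}(\bm{h}),\qquad\text{with equality if }\|\bm{h}\|_{\infty}\le\delta.
\end{equation}

Second, take $\bm{h}=n^{-q}\bw$ and expand the square in $F_{n}$. As $Q_{\bl}(\bw)$ is positively homogeneous in each of $\bl$ and $\bw$, this gives for all $\bw\in\R^{s}$
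\begin{equation}\label{touch}
\frac{n^{2q}}{a_{n}}\big\{F_{n}(\bo+n^{-q}\bw)-F_{n}(\bo)\big\}\ge V_{\bm{\psi}_{n},\bm{\mu}_{n}}(\bw),
\qquad\text{with equality if }\|n^{-q}\bw\|_{\infty}\le\delta.
\end{equation}

Third, the right-hand side of (\ref{touch}) is minimised at $\bw_{n}=T(\bm{\psi}_{n},\bm{\mu}_{n})$, and $\bw_{n}\dto T(\bm{\psi},\bl_{0})$ because $T$ is continuous. Hence $\|n^{-q}\bw_{n}\|_{\infty}\le\delta$ with probability tending to one. On this event (\ref{touch}) is an equality at $\bw_{n}$, so $\bw_{n}$ minimises the left-hand side as well. By Theorem~\ref{free} this means that $\bs=\bo+n^{-q}\bw_{n}$, and both claims follow. \eop

Note that $\bs$ is measurable, since it is the value at $(\bh,\bl_{n}/a_{n})$ of the continuous map $T$ associated with the zero signal. Note also that (\ref{base}) and (\ref{tuning}) were used only through $(\bm{\psi}_{n},\bm{\mu}_{n})\dto(\bm{\psi},\bl_{0})$. The same proof therefore applies to data-driven $\bl_{n}$, even with a random limit $\bl_{0}$, whenever this joint convergence holds.

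Next, suppose that $\bo$ is isotonic and $\lambda^{F}_{0}=0$. Then $E_{>}$ is empty and the limit minimises
\[
\|\bw-\bm{\psi}\|_{2}^{2}+\lambda^{NI}_{0}\sum_{(i,j)\in E_{=}}(w_{i}-w_{j})_{+}.
\]
This problem splits over the connected components of $(\mathcal{I},E_{=})$. We thus recover the description in \citet{pas25}: on each constant region of the signal, the limit is a nearly-isotonic regression of $\bm{\psi}$.

Finally, we show that (\ref{tuning}) cannot be weakened. Let $G$ consist of the single edge $(1,2)$ and let $\bh=\bo=(0,1)$, so that $\bm{\psi}=\bm{0}$. Feasible vectors have the form $(t,1-t)$, where $F_{n}$ takes the value $2a_{n}t^{2}+\rho_{\bl_{n}}(2t-1)$. This is smallest at $t=\frac12\min\{\lambda^{F}_{n}/a_{n},1\}$, so
\[
n^{q}(\bs-\bo)=\tfrac12\min\{n^{q}\lambda^{F}_{n}/a_{n},\,n^{q}\}\,(1,-1),
\qquad\text{whereas}\qquad
T(\bm{0},\bl_{0})=\tfrac12\lambda^{F}_{0}\,(1,-1).
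\]
The convergence in Theorem~\ref{limit} therefore forces $n^{q}\lambda^{F}_{n}/a_{n}\to\lambda^{F}_{0}$. The same computation for the signal $(1,0)$ forces $n^{q}(\lambda^{F}_{n}+\lambda^{NI}_{n})/a_{n}\to\lambda^{F}_{0}+\lambda^{NI}_{0}$. Hence (\ref{tuning}) is necessary for the limit law to hold for all graphs, signals and base estimators. In particular, take $a_{n}=1/2$ and $\bl_{n}=(1,0)$ in this example. Then $\bl_{n}/n^{q}\to\bm{0}$, but $\bs=(\frac12,\frac12)$ is not even consistent.

\section{Conclusions}
We obtained the limit law of the constrained nearly-isotonic graph fused lasso from the single comparison (\ref{touch}) and the continuity of one finite-dimensional map. The argument covers every finite directed graph, every signal, every rate $q>0$ and every limit $\bm{\psi}$. It also shows that the map which describes the limit gives the finite-sample error exactly, with probability tending to one.

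The exact identity depends on the penalty being piecewise linear, so the argument does not replace the general results cited in the Introduction. For data-driven parameters it reduces the problem to the joint convergence of $(\bm{\psi}_{n},\bm{\mu}_{n})$. We have not verified this convergence for any particular selection rule, such as cross-validation.

\end{document}
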